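# The Exact Radius of Convergence of Full-Newton Centering Steps for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu et al. (J. Optim. Theory Appl. 145:271–288, 2010) improved the full-Newton step infeasible interior-point method by widening the neighborhood in which centering starts to $\delta\le 2^{-1/4}\approx0.841$, where $\delta$ is the usual proximity measure. We determine how far such a neighborhood can be widened. There is an explicitly defined number $\delta^*$, with $0.995<\delta^*<0.9955$, such that for every linear optimization problem the full-Newton centering steps from a strictly feasible point with $\delta<\delta^*$ stay strictly feasible and converge quadratically. For a problem with two variables and $\delta=\delta^*$, the second step is not strictly feasible. Under the extra condition $xs\le\frac54\mu e$, which holds after the feasibility steps of Gu et al. with their parameters, the exact radius is $1$. For the proximity measure $\|xs/\mu-e\|$, it is $2\sqrt2-2$.

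**Keywords** Linear optimization · Interior-point method · Full-Newton step · Radius of convergence

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We study the pair of linear optimization (LO) problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Products, quotients and roots of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. For $\mu>0$, the $\mu$-center is the feasible pair with $xs=\mu e$. The proximity of a strictly feasible pair to this center is measured by

$$\delta(x,s;\mu):=\tfrac12\|v^{-1}-v\|,\qquad v:=\sqrt{xs/\mu}.$$

The infeasible interior-point method (IIPM) of Roos [2] follows each feasibility step by full-Newton centering steps, started in the neighborhood $\delta\le 2^{-1/2}$. Gu et al. [1] widened this neighborhood to $\delta\le2^{-1/4}$. They used [3, Theorem II.52], by which a step from a point with $\delta<1$ is strictly feasible and leads to a point with proximity

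$$\delta^+\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.\tag{1}$$

Iterating (1) proves convergence for $\delta^2<(\sqrt{17}-1)/4$, that is, for $\delta<0.8836\ldots$. We know of no larger radius in the literature. Since (1) is tight, no bound on $\delta^+$ in terms of $\delta$ can give one.

We find the exact radius. It is slightly smaller than $1$, the limit set by the first step, and the obstruction is the second step. We also find the exact radius for points with $xs\le\frac54\mu e$, and for the 2-norm neighborhoods used, for example, by Mizuno, Todd and Ye [4].

Later work has extended (1) to semidefinite optimization [5] and has removed the centering steps from the IIPM by a tighter estimate for the feasibility step [6]. For Newton's method on self-concordant functions, worst-case analyses of one step are given in [7, 8]. Our proof uses the orthogonality of directions that belong to *different* steps. Combining such inner product relations with multipliers is in the spirit of performance estimation [7, 9].

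Section 2 derives estimates for one step and for two consecutive steps. Section 3 constructs the examples that define $\delta^*$, and Sect. 4 shows that no problem behaves worse. Section 5 treats the other neighborhoods and the IIPM. We end with some concluding remarks.

## 2 Full-Newton Centering Steps

### 2.1 The Centering Process

At a strictly feasible point, the Newton directions are the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.\tag{2}$$

We keep $\mu$ fixed and, by rescaling, take $\mu=1$. Starting from a strictly feasible pair $(x^{(0)},s^{(0)})$, we put

$$x^{(k+1)}=x^{(k)}+\Delta x^{(k)},\qquad s^{(k+1)}=s^{(k)}+\Delta s^{(k)},$$

as long as the $k$th iterate is positive. We write $\delta_k$ for its proximity.

We say that the process *succeeds* if all iterates are positive and $\delta_k\to0$. The iterates then converge to the center, because $(x,s)\mapsto xs$ is a homeomorphism from the strictly feasible pairs onto the positive orthant (see, e.g., [3]).

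The primal directions lie in the null space of $A$ and the dual ones in its row space. Hence,

$$(\Delta x^{(k)})^T\Delta s^{(l)}=0\qquad\text{for all }k,l.\tag{3}$$

Our estimates use only (3) and the last equation of (2). Both remain valid if we interchange $x$ and $s$, or replace $(x,s)$ by $(ax,s/a)$ for a fixed vector $a>0$.

### 2.2 One Step

Define

$$r^{(k)}:=x^{(k)}s^{(k)}-e,\qquad \psi(z):=\frac{z^2}{4(1+z)},\quad z>-1.$$

Then $\delta_k^2=\sum_i\psi(r_i^{(k)})$. The function $\psi$ is convex and has its minimum $0$ at $0$. Thus, it is superadditive on arguments of equal sign.

By (2), we have $r^{(k+1)}=\Delta x^{(k)}\Delta s^{(k)}$, and by (3) the entries of this vector add up to zero. For $k\ge1$, let $D_k$ denote the sum of the positive entries of $r^{(k)}$. The negative entries then add up to $-D_k$. Our first lemma is a reformulation of (1).

**Lemma 2.1** *Let the $k$th iterate be positive. Then $r_i^{(k+1)}\le\psi(r_i^{(k)})$ for all $i$, and hence $D_{k+1}\le\delta_k^2$. If $D:=D_{k+1}<1$, then the next iterate is positive and*

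$$\delta_{k+1}^2\le \frac{D^2}{2(1-D^2)}.$$

*Proof* The numbers $s_i^{(k)}\Delta x_i^{(k)}$ and $x_i^{(k)}\Delta s_i^{(k)}$ have sum $-r_i^{(k)}$ and product $(1+r_i^{(k)})r_i^{(k+1)}$. A product of two numbers is at most one quarter of their squared sum, which gives the first claim.

If $D<1$, then $x^{(k+1)}s^{(k+1)}>0$. Since

$$s^{(k)}x^{(k+1)}+x^{(k)}s^{(k+1)}=e+x^{(k)}s^{(k)}>0,$$

both factors are positive. Superadditivity gives $\delta_{k+1}^2\le\psi(D)+\psi(-D)$, which is the stated bound. □

If $D_k<1$ and $\delta_k$ is large, then a single coordinate is responsible.

**Lemma 2.2** *Let $k\ge1$, $D_k<1$, and let $r_j^{(k)}=-d$ be the smallest entry of $r^{(k)}$.*

(i) *If $\delta_k^2>3/4$, then $d>0.76$ and $\sum_{i\ne j}\psi(r_i^{(k)})<0.144$.*

(ii) *If $\delta_k^2\ge1$, then $d>0.81$ and $\sum_{i\ne j}\psi(r_i^{(k)})<0.137$.*

*Proof* The positive entries contribute at most $\psi(1)=1/8$ to $\delta_k^2$. If $d\le1/2$, the negative entries contribute at most $1/4$. So in both cases $d>1/2$, and

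$$\sum_{i\neq j}\psi(r_i^{(k)})\le\tfrac18+\psi(d-1),\qquad \delta_k^2\le\tfrac18+\psi(d-1)+\psi(-d).$$

The last expression increases on $[1/2,1)$. It is less than $0.746$ at $d=0.76$ and less than $0.9995$ at $d=0.81$. This gives the bounds for $d$. Substituting them into the first inequality completes the proof. □

### 2.3 Two Consecutive Steps

Let $k\ge1$ and let the $k$th iterate be positive. For real $t$, define

$$\Theta_i(t):=\Delta x_i^{(k)}\big(\Delta s_i^{(k)}+t\Delta s_i^{(k-1)}\big),\qquad 
\phi_i(t):=\frac{\big(t\,x_i^{(k)}\Delta s_i^{(k-1)}-r_i^{(k)}\big)^2}{4(1+r_i^{(k)})}.$$

Note that $\Theta_i$ is affine, with $\Theta_i(0)=r_i^{(k+1)}$, and that $\phi_i$ is convex.

**Lemma 2.3** *For all $t$, one has $\sum_i\Theta_i(t)=0$ and $\Theta_i(t)\le\phi_i(t)$.*

*Proof* The equality follows from (3). For the inequality, note that the numbers $s_i^{(k)}\Delta x_i^{(k)}$ and $x_i^{(k)}(\Delta s_i^{(k)}+t\Delta s_i^{(k-1)})$ have sum $t\,x_i^{(k)}\Delta s_i^{(k-1)}-r_i^{(k)}$ and product $(1+r_i^{(k)})\Theta_i(t)$. □

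**Lemma 2.4** *Suppose that $r_j^{(k)}=-d<0$ and $f:=r_j^{(k+1)}>0$, and put $\kappa:=-x_j^{(k)}\Delta s_j^{(k-1)}$. Then there is a number $z>0$ such that*

$$z=\frac{f(1-d)(1+z)^2}{d^2},\qquad 
f\Big(\frac\kappa d(1+z)-1\Big)\le\sum_{i\ne j}\frac{\big(x_i^{(k-1)}\Delta s_i^{(k-1)}\big)^2}{4(1+r_i^{(k)})}.\tag{4}$$

*Proof* The numbers $u:=x_j^{(k)}\Delta s_j^{(k)}$ and $s_j^{(k)}\Delta x_j^{(k)}$ have sum $d$ and product $(1-d)f>0$. So $0<u<d$. With $z:=d/u-1$, we have $zu^2=(1-d)f$, which is the first relation.

Moreover, $\Theta_j(1)=f(1-\kappa/u)$, and the terms of the sum in (4) are the numbers $\phi_i(1)$. Now apply Lemma 2.3 with $t=1$. □

## 3 A Family of Examples

### 3.1 Problems with Two Variables

For $0<d<1$, $\kappa>d$ and $G>0$, put $g:=G/\kappa$ and

$$A=(\kappa\ \ G),\qquad b=\kappa+G,\qquad c=(1-d,\ 1+d).$$

We start at the strictly feasible pair

$$x^{(0)}=(1-d/\kappa,\ 1+d/G),\qquad s^{(0)}=(1-d+\kappa,\ 1+d+G).$$

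The entries of $x^{(0)}s^{(0)}$ are

$$w_1=\frac{(\kappa-d)(1+\kappa-d)}{\kappa},\qquad w_2=\frac{(G+d)(1+G+d)}{G},\tag{5}$$

so that

$$4\delta_0^2=F(d,\kappa,G):=w_1+\frac1{w_1}+w_2+\frac1{w_2}-4.$$

Substitution into (2) shows that $\Delta x^{(0)}=(d/\kappa,-d/G)$ and $\Delta s^{(0)}=(-\kappa,-G)$. Thus $x^{(1)}=e$ and $s^{(1)}=c$.

The next directions have the form $\Delta x^{(1)}=\ell\,(g,-1)$ and $\Delta s^{(1)}=\eta\,(1,g)$, where

$$(1-d)g\ell+\eta=d,\qquad -(1+d)\ell+g\eta=-d.$$

Solving for $\ell$, we get

$$x_2^{(2)}=1-\ell=\frac{(1-d)g^2-dg+1}{(1-d)g^2+1+d}.$$

Therefore, the second iterate is not positive if

$$(1-d)g^2+1\le dg.\tag{6}$$

For example, $(d,\kappa,G)=(0.9,\,1.6,\,2.08)$ gives $\delta_0<0.996$ and $x_2^{(2)}=-1/2069$.

**Remark 3.1** For $\kappa=d+\sqrt d$ and $G=\sqrt{d+d^2}$, we have $\delta_0^2=d$ and $r^{(1)}=(-d,d)$. Then (1) holds with equality. In particular, the radius $2^{-1/4}$ of [1] is the largest one below $1$ on which $\delta^+\le\delta^2$ always holds.

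### 3.2 Value of $\delta^*$

We define

$$\delta^*:=\inf\Big\{\tfrac12\sqrt{F(d,\kappa,G)}:\ 0<d<1,\ \kappa>d,\ G>0,\ \text{(6) holds}\Big\}.\tag{7}$$

**Lemma 3.1** *The infimum in (7) is attained, and $0.995<\delta^*<0.9955$.*

*Proof* The triple $(0.9,\,1.61,\,2.0905)$ satisfies (6) and has $F<3.9639$. This proves the upper bound.

Now consider any admissible triple with $F<3.97$. By (6), we have $g>1$ and $d\ge2\sqrt{1-d}$, that is, $d\ge2\sqrt2-2$. Also $d=D_1\le F/4<0.993$. The bound on $F$ confines $w_1$ and $w_2$ to a compact subset of $(0,\infty)$. So $\kappa-d$ stays in such a set as well, and $\kappa<G<w_2$. Hence, the infimum is attained. From $1+(g+2)d<w_2<3+2\sqrt2$, we also get $g<3.9$.

For the lower bound, write

$$w_1=\kappa+1-2d-\frac{d(1-d)}\kappa,\qquad w_2=G+1+2d+\frac{d(1+d)}G.$$

We use $w+1/w\ge2a+(1-a^2)w$, with $a=\sqrt{1.73}$ for $w_1$ and $a=\sqrt{0.03}$ for $w_2$. With $u:=1/g$ and $Y:=d\,[0.97(1+d)u+0.73(1-d)]$, this gives

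$$F\ge-0.7831+3.4d+(0.97g-0.73)\kappa+\frac Y\kappa\ \ge\ -0.7831+3.4d+2\sqrt{(0.97g-0.73)Y}.$$

Since $u>1/3.9$, the function $Y$ increases in $d$ on $[0,1]$. Condition (6) says that $d\ge(1+u^2)/(1+u)$, so we may substitute this value for $d$. We then obtain $F\ge-0.7831+4.744>4(0.995)^2$, provided that

$$Q(u):=(1+u^2)(0.97-0.73u)(2.67+0.24u+0.97u^2)-(0.672+2.372u-1.7u^2)^2$$

is nonnegative on $[0,1]$. Expanding,

$$Q(u)=2.138316-4.904268u+0.014016u^2+5.6404u^3-2.1243u^4-0.7081u^5.$$

With $u_0=0.775$, write $Q(u)=Q(u_0)+Q'(u_0)(u-u_0)+(u-u_0)^2C(u)$. Here $Q(u_0)>0.007$, $|Q'(u_0)|<0.05$ and, with coefficients rounded to four decimals,

$$C(u)=3.6105+1.0718u-3.2219u^2-0.7081u^3.$$

This cubic is concave on $[0,1]$ and exceeds $0.75$ at both endpoints. Therefore,

$$Q(u)\ge0.007-0.05|u-u_0|+0.75(u-u_0)^2>0.\qquad\square$$

## 4 Analysis of the Centering Process

We return to an arbitrary LO problem. We first show that $\delta_0<\delta^*$ implies $D_2<1$, and then deal with the third step. In Sects. 4.1–4.3, we assume that

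$$\delta_0<1,\qquad D_2\ge1,\tag{8}$$

and the functions $\Theta_i$ and $\phi_i$ refer to $k=1$. Our aim is to merge all coordinates but one, and so obtain an example of Sect. 3 that satisfies (6) and has the same $\delta_0$.

### 4.1 First Step

We scale so that $x^{(0)}=s^{(0)}=v$, and define

$$h:=\tfrac12(v^{-1}-v),\qquad p:=\tfrac12(v^{-1}+v),\qquad q:=\tfrac12(\Delta x^{(0)}-\Delta s^{(0)}).$$

Then $p^2=e+h^2$, and (2) and (3) give $\|h\|=\|q\|=\delta_0$, as well as

$$\Delta s^{(0)}=h-q,\qquad x^{(1)}=p+q,\qquad s^{(1)}=p-q,\qquad r^{(1)}=h^2-q^2.$$

By Lemma 2.1, we have $D_1<1$ and $\delta_1^2\ge D_2\ge1$. Let $r_1^{(1)}=-d$ be the smallest entry of $r^{(1)}$. Lemmas 2.1 and 2.2(ii) yield

$$d>0.81,\qquad r_1^{(2)}>0.863.\tag{9}$$

Interchanging $x$ and $s$ if necessary, we take $q_1>0$. Put

$$H:=\Big(\sum_{i>1}h_i^2\Big)^{1/2},\qquad \rho:=\Big(\sum_{i>1}q_i^2\Big)^{1/2},\qquad P:=\sqrt{1+H^2},\qquad \sigma:=\rho/H.$$

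Since $q_1^2=d+h_1^2$, we have

$$H^2=d+\rho^2<1,\qquad h_1^2+\rho^2<1-d<0.19,\qquad \rho\le\sigma<\sqrt{1-d}<0.436.\tag{10}$$

The merged example has the parameters $d$ and

$$\kappa:=(p_1+q_1)(q_1-h_1)=-x_1^{(1)}\Delta s_1^{(0)},\qquad G:=(P+\rho)(H+\rho).$$

Let $\eta:=\max\{h_1,0\}$. We have $\kappa\le2.091\cdot1.436$. Also, $d/\kappa=(q_1+h_1)/(p_1+q_1)$, and this quotient increases in $q_1$. Since $q_1<1$, it follows that

$$0.26<\frac d\kappa\le\frac{1+\eta}2<0.72.\tag{11}$$

Substitution into (5) gives $w_1=(p_1-h_1)^2$ and $w_2=(P+H)^2$. Therefore,

$$F(d,\kappa,G)=4h_1^2+4H^2=4\delta_0^2.\tag{12}$$

### 4.2 Upper Bound for $\phi_i(t)$

Define

$$t_0:=0.26-\frac\sigma6,\qquad T:=\frac{2+d}G,\qquad 
m_i:=\frac{1+d}{2+d}(P+\rho)\Big(\frac{h_i^2}H+\frac{q_i^2}\rho\Big),\quad i>1,$$

where $q_i^2/\rho:=0$ if $\rho=0$. We have $0.187<t_0\le0.26$, and $T>1$ because $G<2.66$. Furthermore,

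$$\sum_{i>1}m_i=\frac{1+d}{2+d}\,G=G-\frac1T.\tag{13}$$

**Lemma 4.1** *For $i>1$ and $t_0\le t\le T$, one has $\phi_i(t)\le t\,m_i$.*

*Proof* By convexity, it suffices to consider $t=T$ and $t=t_0$. We omit the index $i$ from $h,p,q$, so that $|h|\le H$ and $|q|\le\rho$. We will use the Cauchy–Schwarz inequality in the form

$$(\alpha|h|+\beta|q|)^2\le(\alpha^2H+\beta^2\rho)\Big(\frac{h^2}H+\frac{q^2}\rho\Big).\tag{14}$$

*The case $t=T$.* We have

$$2\sqrt{\phi_i(T)}=\frac{|h-q|\,|Tp-h+(T-1)q|}{\sqrt{p^2-q^2}}\le(|h|+|q|)\,\Xi(|h|),$$

where

$$\Xi(u):=\frac{T\sqrt{1+u^2}+u+(T-1)\rho}{\sqrt{1+u^2-\rho^2}}.$$

For $0\le u\le1$, the derivative of $\Xi$ has the sign of

$$1-\rho^2-\frac{Tu\rho^2}{\sqrt{1+u^2}}-(T-1)\rho u,$$

which is at least $0.81-1.436\,T\rho$. This is positive, because

$$T\rho\le\frac{3\rho}{(1.34+\rho)(0.9+\rho)}<0.552.$$

Hence,

$$\Xi(|h|)\le\Xi(H)=\frac{TG+d}{(H+\rho)\sqrt{1+d}}=\frac{2\sqrt{1+d}}{H+\rho}.$$

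Using (14) with $\alpha=\beta=1$, we obtain

$$\phi_i(T)\le\frac{1+d}{H+\rho}\Big(\frac{h^2}H+\frac{q^2}\rho\Big)=T\,m_i.$$

*The case $t=t_0$.* The triangle inequality gives

$$\sqrt{\phi_i(t)}\le\frac t2\sqrt{\frac{p+q}{p-q}}\,(|h|+|q|)+\sqrt{\psi(h^2-q^2)}.$$

By convexity, $\sqrt{(1+u)/(1-u)}\le1+1.37u$ on $[0,0.436]$. We apply this with $u=|q|/p$. Since $(|h|+|q|)/p\le1.436/\sqrt2$, we get

$$\sqrt{\phi_i(t)}\le\tfrac12t|h|+1.2\,t|q|+\sqrt{\psi(h^2-q^2)}.\tag{15}$$

Note also that $(1+d)/(2+d)>0.644$ and $P/H>1.414$.

Suppose first that $|h|<|q|$. Then $\sqrt{\psi(h^2-q^2)}\le\sqrt{\psi(-q^2)}\le0.243|q|$. By (15), $\phi_i(t)\le0.47q^2$, whereas

$$t\,m_i\ge0.187\cdot0.644\,(1+1.414/\sigma)\,q^2\ge0.5q^2.$$

Next suppose that $|h|\ge|q|$. Then $\psi(h^2-q^2)\le\psi(h^2)\le h^2/8$. By (14) and (15), it suffices to have

$$(t/2+0.3536)^2+1.44\,t^2\sigma-0.644\,t\,(1.414+\sigma)\le0.$$

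For $t=0.26-\sigma/6$, the left-hand side is at most

$$-0.0028+0.0011\sigma+\sigma^2(0.04\sigma-0.0105).$$

For $\sigma\le0.436$, this is at most $-0.0028+0.0005+0.0014<0$. □

### 4.3 Second Step

**Lemma 4.2** *If (8) holds, then $\delta_0\ge\delta^*$.*

*Proof* Let $t_0\le t\le T$. By Lemmas 2.3 and 4.1, we have $\Theta_i(t)\le t\,m_i$ for all $i>1$. For the indices with $r_i^{(2)}<0$, which differ from $1$ by (9), we use the stronger bound

$$\Theta_i(t)=\frac tT\Theta_i(T)+\Big(1-\frac tT\Big)r_i^{(2)}\le t\,m_i+\Big(1-\frac tT\Big)r_i^{(2)}.$$

Adding over all $i$ and using (13), we find

$$0\le\phi_1(t)+t\Big(G-\frac1T\Big)-\Big(1-\frac tT\Big)D_2.$$

Since $D_2\ge1$, this implies that

$$\Gamma(t):=\frac{(d-t\kappa)^2}{4(1-d)}+tG-1\ge0,\qquad t_0\le t\le T.\tag{16}$$

Let $g=G/\kappa$. By (11), the point $t_1:=d/\kappa$ lies in the interior of $[t_0,T]$. As $\Gamma'(t_1)=G>0$, (16) forces $\Gamma(t_1)>0$, which means that $dg>1$.

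Now take $t_2:=2/G-d/\kappa$. Then $t_2<1/G<T$. To see that $t_2\ge t_0$, note that

$$\frac2G\ge\frac2{(\sqrt2+\rho)(1+\rho)}\ge1.186-\rho.$$

The last inequality holds because the middle expression is convex in $\rho$, and its tangent at $\rho=0.4$ lies above $1.186-\rho$ for $\rho\ge0$. By (10) and the Cauchy–Schwarz inequality, $\frac56\rho+\frac12\eta<0.424$. Together with (11), this gives

$$t_2\ge0.686-\rho-\tfrac12\eta>0.26-\tfrac16\rho\ge t_0.$$

Thus (16) applies at $t_2$, and

$$0\le\Gamma(t_2)=(dg-1)\Big(\frac{dg-1}{(1-d)g^2}-1\Big).$$

Since $dg>1$, this is condition (6). The lemma now follows from (7) and (12). □

### 4.4 Third Step

We now drop assumption (8). Even when $D_2<1$, the value of $\delta_2$ may be large, so that (1) says nothing about the third step.

**Lemma 4.3** *If $\delta_0<1$ and $D_2<1$, then $D_3\le3/4$.*

*Proof* The first two steps are strictly feasible by Lemma 2.1. Suppose that $D_3>3/4$. Then $\delta_2^2>3/4$. By Lemmas 2.1 and 2.2(i), there is an index $j$ with

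$$\beta:=-r_j^{(2)}>0.76,\qquad f:=r_j^{(3)}>0.6.$$

Since $\delta_1^2\ge D_2\ge\beta$, the same lemmas apply to $r^{(1)}$. After renumbering, we get

$$d:=-r_1^{(1)}>0.76,\qquad r_1^{(2)}>0.6.$$

In particular, $j\ne1$. Put $\omega:=\min\{1,\,1+r_j^{(1)}\}$. Because $D_1<1$, the negative entries of $r^{(1)}$ with indices other than $1,j$ add up to at most $\omega-d$ in absolute value. Hence,

$$d\le\omega\le1,\qquad \sum_{i\ne1,j}(r_i^{(1)})^2\le1+(\omega-d)^2.\tag{17}$$

We apply Lemma 2.4 with $k=2$ and with $\beta$ in place of $d$. Interchanging $x$ and $s$ if necessary, we have $\Delta s_j^{(1)}<0<\Delta x_j^{(1)}$. Since $s_j^{(1)}\Delta x_j^{(1)}=1-x_j^{(1)}s_j^{(2)}<1$, the number $\kappa$ of that lemma satisfies

$$\frac\kappa\beta=\frac{x_j^{(2)}}{\Delta x_j^{(1)}}=1+\frac{x_j^{(1)}s_j^{(1)}}{s_j^{(1)}\Delta x_j^{(1)}}>1+\omega.$$

So the left-hand side of the inequality in (4) is at least $0.6\,(\omega+1.76z)$.

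Put $\xi:=(1-\beta)/\beta$. The equation in (4) gives $z\ge0.6\,\xi(1+\xi)(1+z)^2$. Thus $z\ge0.6\xi$, and substituting this back yields

$$z\ge0.6\,\xi\,(1+2.2\,\xi).\tag{18}$$

For the right-hand side, we use

$$(x_i^{(1)}\Delta s_i^{(1)})^2\le(x_i^{(1)}\Delta s_i^{(1)})^2+(s_i^{(1)}\Delta x_i^{(1)})^2=(r_i^{(1)})^2-2(1+r_i^{(1)})r_i^{(2)}.$$

The term with $i=1$ is therefore at most $d^2/6.4$. Because $D_2<1$, the negative entries of $r^{(2)}$ other than the $j$th add up to at most $1-\beta$ in absolute value. In particular, $1+r_i^{(2)}\ge\beta$ for $i\ne j$. Using (17) and $1+r_i^{(1)}\le2$, we bound the right-hand side by

$$\frac{d^2}{6.4}+\frac{1+(\omega-d)^2+4(1-\beta)}{4\beta}\le\frac{\omega^2}{6.4}+\frac14+\frac54\xi.$$

Here we used that $(\omega-d)/(4\beta)<0.08<(\omega+d)/6.4$.

For $0.76\le\omega\le1$, one has $0.6\,\omega-\omega^2/6.4>0.365$. Hence, (4) and (18) imply that

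$$0.115-0.6164\,\xi+1.39\,\xi^2\le0.$$

The discriminant of this quadratic is negative, so we have a contradiction. □

### 4.5 Radius of Convergence

Suppose that $\delta_0<1$ and $D_2<1$. By Lemmas 2.1 and 4.3, the first three steps are strictly feasible and $\delta_3^2\le9/14<2^{-1/2}$. From then on, (1) applies. So all iterates are positive, and

$$\delta_3\le\sqrt{9/14},\qquad \delta_{k+1}\le\delta_k^2\quad\text{for }k\ge3.\tag{19}$$

By Lemma 4.2, this covers every starting point with $\delta_0<\delta^*$. Together with Sect. 3, we have proved our main result.

**Theorem 4.1** *Let $\delta^*\in(0.995,\,0.9955)$ be defined by (7). For every LO problem, every $\mu>0$ and every strictly feasible pair with $\delta(x,s;\mu)<\delta^*$, the full-Newton centering process succeeds and (19) holds. There is a problem with $n=2$ and a strictly feasible pair with $\delta(x,s;\mu)=\delta^*$ for which the second iterate is not positive.*

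**Remark 4.1** The radius is the same in every dimension $n\ge2$. To see this, add variables with zero columns in $A$ and with $c_i=x_i=s_i=1$ to the example.

**Remark 4.2** The proximity need not decrease along the way. Every neighborhood of the extremal starting point contains starting points with $\delta_0<\delta^*$. As these tend to the extremal point, $x_2^{(2)}$ tends to $0$ and hence $\delta_2\to\infty$. Nevertheless, $\delta_3\le\sqrt{9/14}$ for all of them.

## 5 Other Neighborhoods

### 5.1 Points with Bounded Products

In the numerical examples of Sect. 3, one product $x_is_i$ is about $5.7\mu$. If large products are excluded, only the first step limits the radius.

**Theorem 5.1** *If $(x,s)$ is strictly feasible, $\delta(x,s;\mu)<1$ and $xs\le\frac54\mu e$, then the process succeeds and (19) holds. This is false for $\delta(x,s;\mu)=1$.*

*Proof* By Sect. 4.5, it suffices to exclude (8). Assume (8), and use the notation of Sect. 4.1. We apply Lemma 2.4 with $k=j=1$. The right-hand side of the inequality in (4) is

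$$\sum_{i>1}\frac{v_i^2(h_i-q_i)^2}{4(1+h_i^2-q_i^2)}\le\frac5{16}\,\frac{(H+\rho)^2}{1-\rho^2}\le\frac5{16}\,\frac{1+\rho}{1-\rho}.$$

By (9) and (11), it follows that

$$0.863\,(1-\eta+2z)(1-\rho)\le\tfrac5{16}(1+\eta)(1+\rho).$$

Moreover, $z\ge0.863(1-d)\ge0.863(\eta^2+\rho^2)$ and $1-\rho>0.564$. Put $\ell:=\eta+\rho$, so that $\ell<0.62$ by (10). Using $\eta\rho\le\ell^2/4$, we get

$$0\ge0.5505(1+\eta\rho)-1.1755\,\ell+0.84(\ell^2-2\eta\rho)\ge0.5505-1.1755\,\ell+0.557\,\ell^2.$$

The last expression decreases on $[0,0.62]$ and is positive at $0.62$, which is a contradiction.

For sharpness, take $A=(1\ \ {-1})$, $\mu=1$ and $x=s=(1,\sqrt2-1)$, with $b=Ax$ and $c=s$. Then $xs\le e$ and $\delta=1$. The directions are $\Delta x=(1,1)$ and $\Delta s=(-1,1)$, so that $s_1^{(1)}=0$. □

**Corollary 5.1** *If $(x,s)$ is strictly feasible and $\|xs/\mu-e\|<2\sqrt2-2$, then the process succeeds and (19) holds. This is false for $\|xs/\mu-e\|=2\sqrt2-2$.*

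*Proof* Let $\mu=1$, $\beta:=\|r^{(0)}\|$ and $w:=\min_ix_is_i$. Then $w\ge1-\beta$ and $\delta_0^2\le\beta^2/(4w)<1$. If $\delta_0\le0.995$, Theorem 4.1 applies.

Otherwise $w<0.174$, so that one entry of $r^{(0)}$ is below $-0.826$. All other entries are then less than $0.07$ in absolute value, and Theorem 5.1 applies. The example in the proof of that theorem has $\beta=2\sqrt2-2$. □

### 5.2 Feasibility Steps of the IIPM

A feasibility step of [1] starts at a point with $\delta(x,s;\mu)\le\tau$. It produces a pair $(x^f,s^f)$, which is then centered for the next perturbed problems with respect to $\mu^+=(1-\theta)\mu$. By [1, (12) and (18)], its scaled directions satisfy

$$d_x^f+d_s^f=(1-\theta)v^{-1}-v,\qquad \frac{x^fs^f}{\mu^+}=e+\frac{d_x^fd_s^f}{1-\theta}.$$

The parameters chosen in [1] are $\tau=1/16$ and $\theta=1/(4n)$.

**Corollary 5.2** *Let $\tau=1/16$ and $0<\theta\le1/2$. If $(x^f,s^f)$ is positive and $\delta(x^f,s^f;\mu^+)<1$, then all subsequent centering steps are strictly feasible, and at most six of them restore $\delta\le\tau$.*

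*Proof* Since $\|v\|_\infty\le\tau+\sqrt{1+\tau^2}$, the entries of

$$d_x^f+d_s^f=(1-\theta)(v^{-1}-v)-\theta v$$

are less than $0.66$ in absolute value. Hence,

$$\frac{d_x^fd_s^f}{1-\theta}\le\frac{(d_x^f+d_s^f)^2}{4(1-\theta)}\le\tfrac14e,$$

and Theorem 5.1 applies. Starting from $\delta_3^2\le9/14$, three applications of (1) give $\delta_6^2<0.0026<\tau^2$. □

## 6 Concluding Remarks

We have determined the largest radius within which full-Newton centering succeeds on every LO problem. For the proximity measure of [1, 2], it is $\delta^*\in(0.995,\,0.9955)$, and the worst case already occurs with two variables. In the IIPM of [1], the threshold $2^{-1/4}$ for the feasibility step can be replaced by any number below $1$, at the price of allowing six centering steps instead of four. These results concern the width of the neighborhood; they do not change the order of the iteration bound in [1].

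Our proof relies on the relations (3) and on componentwise products. The corresponding radii for monotone linear complementarity problems and for Nesterov–Todd steps in semidefinite optimization are at most $\delta^*$, since these settings contain LO. We do not know whether they are strictly smaller.
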